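\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\gD}{\mathcal{D}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\DPR}{\mathrm{DPR}}
\newcommand{\thetaPO}{\theta_{\mathrm{PO}}}

\title{Weak Convexity of the Performative Risk\\ from One Inequality on a Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The performative risk is the expected loss of a model on the data that its own deployment produces. Zhao (2022) showed that this risk is weakly convex when the optimum is stable, the risk on the optimum's distribution is weakly strongly convex, and the distribution shift is small and satisfies mixture dominance. His proof differentiates the density of the data and estimates the two resulting parts of the gradient. We give a simpler proof that never computes this gradient. After subtracting the risk on the optimum's distribution, we bound the remainder by a parabola along a segment and compare slopes at one endpoint. The threshold is unchanged, and no densities, score functions or differentiation under an expectation are needed. Comparing slopes at the other endpoint gives a corrected form of Zhao's companion result on the restricted secant inequality.
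\end{abstract}

\section{Introduction}

People react to the models that are used to make decisions about them. In the framework of \emph{performative prediction}~\cite{perdomo}, this reaction is described by a map that assigns a data distribution $\gD(\theta)$ to each parameter $\theta$ in a closed convex set $\Theta\subseteq\sR^d$. Given a loss $\ell$, the \emph{decoupled performative risk} and the \emph{performative risk} are
\[
\DPR(\theta_1,\theta_2):=\E_{z\sim\gD(\theta_1)}\,\ell(z;\theta_2),
\qquad
\PR(\theta):=\DPR(\theta,\theta).
\]

Convexity of $\ell$ need not pass to $\PR$. Miller, Perdomo and Zrnic~\cite{miller} gave conditions on the shift under which a strongly convex loss does produce a convex $\PR$. Zhao~\cite{zhao} replaced strong convexity by a weaker condition on a single distribution. His main theorem concludes that $\PR$ satisfies the first-order convexity inequality in the direction of its minimizer. Its proof, modeled on~\cite{miller}, rests on the formula
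\begin{equation}\label{eq:score}
\nabla\PR(\theta)=\E_{z\sim\gD(\theta)}\big[\nabla_\theta\ell(z;\theta)\big]
+\E_{z\sim\gD(\theta)}\big[\ell(z;\theta)\,\nabla_\theta\log p_\theta(z)\big],
\end{equation}
where $p_\theta$ is a density of $\gD(\theta)$. This formula needs regularity conditions of its own, and it fails even for translates of a uniform distribution. We therefore ask:
\begin{center}
\emph{Can the theorem be proved without computing the gradient of the performative risk?}
\end{center}
Section~\ref{sec:main} gives such a proof, using only the mean value theorem and the definitions. Section~\ref{sec:examples} shows by examples that avoiding~\eqref{eq:score} matters and that the thresholds cannot be improved.

\section{Background}\label{sec:back}

We work in the setting of~\cite{zhao}; see~\cite{survey} for a survey of the area. Norms are Euclidean, all expected losses are finite, and $\ell(z;\cdot)$ is differentiable for every $z$.

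\subsection{Key concepts}

\paragraph{Performative stability.}
A point $\theta$ is \emph{stable} if it minimizes $\DPR(\theta,\cdot)$ over $\Theta$, so that retraining has no reason to move it~\cite{perdomo}. Drusvyatskiy and Xiao~\cite{dx} analyze algorithms for finding such points by comparison with the static problem at the stable distribution. We borrow this point of view. Inequality~\eqref{eq:gap} below is an instance of their function gap estimate~\cite[Lemma~2.2]{dx}. They obtain it by integrating a bound on expected gradients, and we prove it directly.

\paragraph{Performative optimality.}
A \emph{performative optimum} $\thetaPO$ is a minimizer of $\PR$ over $\Theta$. Under Assumptions~\ref{a:smooth}--\ref{a:mix} below, \cite[Theorem~3.1]{miller} shows that a $\gamma$-strongly convex loss gives a convex $\PR$ when $2\beta\epsilon\le\gamma$. Related conditions have since been found for games~\cite{narang}, for classification under structured shifts~\cite{cyffers}, and for shifts that are partly exogenous~\cite{lee}. In Zhao's theorem, neither the loss nor its expectation has to be convex in the model parameter. The only earlier proof of it that we know is the original one.

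\subsection{Assumption on the loss function}

\begin{assumption}[Smoothness]\label{a:smooth}
For all $z,z',\theta$, we have $\|\nabla_\theta\ell(z;\theta)-\nabla_\theta\ell(z';\theta)\|\le\beta\|z-z'\|$.
\end{assumption}

\subsection{Assumptions on the performative shift}

\begin{definition}[Wasserstein distance]
$W(P,Q)$ is the infimum of $\E\|z-z'\|$ over all couplings of $P$ and $Q$, that is, over all joint laws of $(z,z')$ with $z\sim P$ and $z'\sim Q$.
\end{definition}

\begin{assumption}[Sensitivity~\cite{perdomo}]\label{a:sens}
For all $\theta,\theta'\in\Theta$, we have $W(\gD(\theta),\gD(\theta'))\le\epsilon\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}[Mixture dominance~\cite{miller}]\label{a:mix}
For every $\theta\in\Theta$, the function $\DPR(\cdot,\theta)$ is convex.
\end{assumption}

\section{Beyond convexity, without the gradient formula}\label{sec:main}

Fix a performative optimum $\thetaPO$, and split $\PR=f+h$ into a static risk and a remainder:
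\[
f(\theta):=\DPR(\thetaPO,\theta),\qquad h(\theta):=\PR(\theta)-f(\theta).
\]
Note that $f(\thetaPO)=\PR(\thetaPO)$. The statements below involve $\nabla f$ and $\nabla\PR$, so, as in~\cite{zhao}, we take $f$ and $\PR$ to be differentiable.

\subsection{Weaker notions of convexity}

\begin{definition}
Let $g$ be differentiable on $\Theta$, with minimizer $x^*$. It is \emph{$\mu$-weakly strongly convex} ($\mu$-WSC) about $x^*$ if
\[
g(x^*)\ge g(x)+\langle\nabla g(x),x^*-x\rangle+\tfrac{\mu}{2}\|x^*-x\|^2
\qquad\text{for all }x\in\Theta,
\]
and \emph{weakly convex} about $x^*$ if this holds with $\mu=0$. It satisfies the \emph{restricted secant inequality} ($\mu$-RSI) about $x^*$ if $\langle\nabla g(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x\in\Theta$.
\end{definition}

See~\cite{karimi} for the relations between WSC and RSI. The term ``weakly convex'' has here the meaning it has in~\cite[Appendix~A]{zhao}. Elsewhere this property is usually called star-convexity.

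\subsection{Establishing weak convexity}

\begin{assumption}\label{a:wsc}
The static risk $f$ has a unique minimizer $\theta^*$ and is $\mu$-WSC about it.
\end{assumption}

\begin{theorem}[{Zhao~\cite[Section~3.2]{zhao}}]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:wsc} hold, and let $\thetaPO$ be stable. Then, for all $\theta\in\Theta$,
\begin{equation}\label{eq:main}
\PR(\thetaPO)\ge\PR(\theta)+\langle\nabla\PR(\theta),\thetaPO-\theta\rangle
+\Big(\frac{\mu}{2}-\beta\epsilon\Big)\|\thetaPO-\theta\|^2 .
\end{equation}
In particular, $\PR$ is weakly convex about $\thetaPO$ whenever $\epsilon\le\mu/(2\beta)$.
\end{theorem}

\begin{proof}
Put $v=\thetaPO-\theta$ and $\theta_t=\theta+tv$ for $t\in[0,1]$. By Assumption~\ref{a:smooth} and the mean value theorem for $\ell(z;\cdot)-\ell(z';\cdot)$,
\[
\ell(z;\theta_t)-\ell(z';\theta_t)\le\ell(z;\theta)-\ell(z';\theta)+t\beta\|v\|\,\|z-z'\|.
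\]
Average over a coupling of $z\sim\gD(\theta)$ and $z'\sim\gD(\thetaPO)$, and take the infimum over couplings. Assumption~\ref{a:sens} gives
\begin{equation}\label{eq:gap}
\DPR(\theta,\theta_t)-f(\theta_t)\le h(\theta)+t\beta\epsilon\|v\|^2 .
\end{equation}
By Assumption~\ref{a:mix}, $\PR(\theta_t)\le(1-t)\DPR(\theta,\theta_t)+tf(\theta_t)$. Subtracting $f(\theta_t)$ and using~\eqref{eq:gap},
\begin{equation}\label{eq:key}
\boxed{\,h(\theta_t)\le(1-t)\big(h(\theta)+t\beta\epsilon\|v\|^2\big).\,}
\end{equation}
The two sides agree at $t=0$, so their right derivatives there are ordered in the same way:
\begin{equation}\label{eq:slope}
h(\theta)+\langle\nabla h(\theta),v\rangle\le\beta\epsilon\|v\|^2 .
\end{equation}
Stability means $\theta^*=\thetaPO$, so Assumption~\ref{a:wsc} reads $f(\theta)+\langle\nabla f(\theta),v\rangle\le\PR(\thetaPO)-\frac{\mu}{2}\|v\|^2$. Adding this to~\eqref{eq:slope} gives~\eqref{eq:main}.
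\end{proof}

\paragraph{Comparison with the original proof.}
The argument in~\cite{zhao} introduces densities and differentiates under the integral sign, both for $\PR$, which gives~\eqref{eq:score}, and for $f$. It then bounds the score term by a first-order form of mixture dominance, and the other term by a Wasserstein estimate for expected gradients. Once these tools are granted, its algebra is also short, and the last term of~\eqref{eq:main} is implicit in it. The simplification here is that the tools are not needed. Assumptions~\ref{a:smooth}--\ref{a:mix} yield the single inequality~\eqref{eq:key} between function values, and the only derivative we calculate is that of a quadratic polynomial in $t$.

\begin{remark}
In~\cite{zhao}, Assumption~\ref{a:mix} is stated together with a first-order inequality of the form $\DPR(y,x)\ge\PR(x)+\langle s(x),y-x\rangle$ for all $x,y\in\Theta$, where $s$ is the last term of~\eqref{eq:score}. Our proof also applies if only this inequality is assumed. Take $x=\theta_t$ and average the cases $y=\theta$ and $y=\thetaPO$ with weights $1-t$ and $t$. The linear terms cancel, leaving the one instance of Assumption~\ref{a:mix} that we used.
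\end{remark}

\subsection{Establishing RSI}

The two sides of~\eqref{eq:key} also agree at $t=1$. This observation handles the second condition studied in~\cite{zhao}.

\begin{assumption}\label{a:rsi}
The static risk $f$ has a unique minimizer $\theta^*$ and satisfies $\mu$-RSI about it.
\end{assumption}

\begin{theorem}\label{thm:rsi}
Let Assumptions~\ref{a:smooth}--\ref{a:mix} and~\ref{a:rsi} hold, and let $\thetaPO$ be stable. Let $\theta\in\Theta$ and $r=\|\theta-\thetaPO\|$.
\begin{enumerate}
\item[(a)] If $|\ell(z;\theta)-\ell(z';\theta)|\le L\|z-z'\|$ for all $z,z'$, then
\[
\langle\nabla\PR(\theta),\theta-\thetaPO\rangle\ge(\mu-\beta\epsilon)r^2-L\epsilon r.
\]
\item[(b)] If $\thetaPO$ is an interior point of $\Theta$, then
\[
\langle\nabla\PR(\theta),\theta-\thetaPO\rangle\ge(\mu-2\beta\epsilon)r^2.
\]
When moreover $2\beta\epsilon<\mu$, the optimum is unique and $\PR$ satisfies RSI with a positive constant.
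\end{enumerate}
\end{theorem}

Part~(a) is the estimate underlying the calculation in~\cite[Appendix~A]{zhao}. Because of its linear term, it does not give RSI near $\thetaPO$. Indeed, the RSI theorem of~\cite[Section~3.3]{zhao} is stated with no restriction on $\epsilon$, and Example~\ref{ex:rsi} shows that it fails in that generality. Part~(b) is a corrected version. Both parts are proved in Appendix~\ref{app}.

\section{Which conditions are really needed?}\label{sec:examples}

The regularity behind~\eqref{eq:score} is not needed, and it does not follow from the other hypotheses. We show this with a uniform location family, one of the intended applications in~\cite{zhao}. In all three examples, $\gD(\theta)$ is the translate of a fixed law by $\epsilon\theta$, so Assumption~\ref{a:sens} holds.

\begin{example}
Let $\Theta=\sR$, let $\gD(\theta)$ be uniform on $[\theta-1,\theta+1]$, and let $\ell(z;\theta)=z^2+\theta^2$. Then $\DPR(a,b)=a^2+b^2+\frac13$, and Theorem~\ref{thm:main} applies with $\thetaPO=0$, $\beta=\epsilon=1$ and $\mu=2$. The score $\nabla_\theta\log p_\theta(z)$ vanishes almost surely. Hence the right side of~\eqref{eq:score} is $2\theta$, whereas $\PR'(\theta)=4\theta$.
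\end{example}

The threshold in Theorem~\ref{thm:main} is needed, as asserted in~\cite{zhao}. In the quadratic example of~\cite[Proposition~2.1]{miller}, the stable point stops being optimal above the threshold. We add a linear term so that it remains optimal.

\begin{example}
Given $\mu,\beta,\epsilon>0$, let $\Theta=[0,1]$, $\gD(\theta)=\mathcal N(\epsilon\theta,1)$ and $\ell(z;\theta)=\frac{\mu}{2}\theta^2+\beta z(1-\theta)$. Then $\DPR(a,b)=\frac{\mu}{2}b^2+\beta\epsilon a(1-b)$. The unique optimum is $0$, and $f(\theta)=\frac{\mu}{2}\theta^2$. So the optimum is stable and Assumptions~\ref{a:smooth}--\ref{a:wsc} hold. Moreover,
\[
\PR(0)-\PR(\theta)+\theta\,\PR'(\theta)=\Big(\frac{\mu}{2}-\beta\epsilon\Big)\theta^2 .
\]
Thus~\eqref{eq:main} is an equality, and weak convexity fails whenever $\epsilon>\mu/(2\beta)$.
\end{example}

Finally, neither of the two extra conditions in Theorem~\ref{thm:rsi}(b) can be dropped.

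\begin{example}\label{ex:rsi}
Let $\gD(\theta)=\mathcal N(\theta,1)$, so that $\epsilon=1$, and consider two losses.
\begin{enumerate}
\item[(i)] On $\Theta=[-1,1]$, let $\ell(z;\theta)=\theta^2+\theta^4-z\theta$, with $\beta=1$ and $\mu=2$.
\item[(ii)] On $\Theta=[0,1]$, let $\ell(z;\theta)=\theta+\theta^4-z$, with $\beta=0$ and $\mu=1$.
\end{enumerate}
In both cases $\ell$ is affine and $1$-Lipschitz in $z$, Assumptions~\ref{a:smooth}--\ref{a:mix} hold, and $\PR(\theta)=\theta^4$. The static risks are $\theta^2+\theta^4$ and $\theta+\theta^4$. Each is uniquely minimized at $\thetaPO=0$ and satisfies $\mu$-RSI on $\Theta$. Yet $\theta\,\PR'(\theta)=4\theta^4$, so $\PR$ satisfies RSI with no positive constant. In~(i) the optimum is interior and $2\beta\epsilon=\mu$. In~(ii) we have $2\beta\epsilon<\mu$ and the optimum is on the boundary.
\end{example}

\section{Conclusion}

Smoothness, sensitivity and mixture dominance keep the remainder $\PR-f$ below a parabola on every segment ending at $\thetaPO$, with contact at both ends. The slope at one end gives Zhao's weak convexity theorem with its sharp threshold. The slopes at both ends give the restricted secant inequality for an interior optimum. The corresponding question for the Polyak--\L{}ojasiewicz condition, raised in~\cite{zhao}, is not addressed here. That condition concerns the length of the whole gradient, while~\eqref{eq:key} controls only its component toward the optimum.

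\appendix
\section{Remaining proof for Section~\ref{sec:main}}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:rsi}]
Keep the notation $v=\thetaPO-\theta$ and $\theta_t=\theta+tv$. Inequalities~\eqref{eq:key} and~\eqref{eq:slope} used only Assumptions~\ref{a:smooth}--\ref{a:mix}, so they hold here. Stability and Assumption~\ref{a:rsi} give $\langle\nabla f(\theta),v\rangle\le-\mu r^2$. Adding~\eqref{eq:slope} and changing signs,
\begin{equation}\label{eq:rsi}
\langle\nabla\PR(\theta),\theta-\thetaPO\rangle\ge(\mu-\beta\epsilon)r^2+h(\theta).
\end{equation}
It remains to bound $h(\theta)$ from below.

(a) For every coupling of $z\sim\gD(\theta)$ and $z'\sim\gD(\thetaPO)$, we have $h(\theta)=\E[\ell(z;\theta)-\ell(z';\theta)]\ge-L\,\E\|z-z'\|$. Assumption~\ref{a:sens} gives $h(\theta)\ge-L\epsilon r$, which we insert into~\eqref{eq:rsi}.

(b) Both $\PR$ and $f$ are minimized at the interior point $\thetaPO$, so $\nabla h(\thetaPO)=0$. Since also $h(\thetaPO)=0$, we have $h(\theta_t)/(1-t)\to0$ as $t\uparrow1$. Dividing~\eqref{eq:key} by $1-t$ and letting $t\uparrow1$ gives $h(\theta)\ge-\beta\epsilon r^2$, which we insert into~\eqref{eq:rsi}. Finally, if $\theta$ also minimizes $\PR$, then $\langle\nabla\PR(\theta),\theta-\thetaPO\rangle\le0$ by first-order optimality. When $2\beta\epsilon<\mu$, this forces $r=0$.
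\end{proof}

\end{document}
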